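\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[A global projection method for complex algebraic sets]
{Nonconvex set intersection problems:\\ A global projection method of
polynomial complexity for complex algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
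Projection methods for finding a common point of nonconvex sets usually
come with local guarantees only. We show that polynomially many
projections solve the problem globally when the sets are complex
algebraic and their dimensions force them to meet. Given pure-dimensional
cones in $\CC^n$ of degree at most $D$ whose codimensions add up to less
than $n$, a randomized algorithm finds a unit vector within $\epsilon$ of
every cone, at an expected cost polynomial in $n$, $D$ and
$\log(1/\epsilon)$. The algorithm never sees an equation of the sets. The
sets may be singular, reducible or tangent to each other, and the bound
contains no condition number. The result holds for a larger class that
includes rank constraints, and it has a version for sets that are not
cones. For this class the dimension condition is sharp: with one more
codimension, exponentially many projections can be necessary.
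\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K_1,\dots,K_m$ be closed sets in a Euclidean space. The \emph{Set
Intersection Problem} is
\begin{equation}
\mbox{(SIP):}\quad\mbox{Find }x\in K:=\bigcap_{l=1}^{m}K_l.
\end{equation}
Each set is available only through a routine that returns a nearest
point. If the sets are convex and $K\neq\emptyset$, then alternating
projections converge from every starting point \cite{BB96}. We ask what
can be guaranteed from an arbitrary starting point without convexity.

\subsection{The local theory of the nonconvex SIP}

Lewis, Luke and Malick \cite{LLM09} proved that alternating projections
converge linearly near a linearly regular intersection of two sets, one
of which is super-regular. Super-regularity was later removed in
\cite{DIL15}. Pang \cite{Pang15a,Pang15b} combined the halfspaces and
hyperplanes produced by the projections in a quadratic program. He showed
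in \cite{Pang15b} that for hypersurfaces this gives a Newton-type method
that uses only projections. Other superlinearly convergent methods appear
in \cite{SS16,CD22,XWTT25}. These rates need a regularity condition on
the intersection and a starting point close to it. How close depends on
the instance.

\subsection{The global problem}

Section 7 of \cite{Pang15b} proposes to globalize the Newton-type step by
backtracking, as a heuristic. Global guarantees are known under special
assumptions such as restricted isometry \cite{HLN14}.

Complex algebraic sets are a natural class for a global theory, since
algebraic cones in $\CC^n$ whose codimensions add up to less than $n$
always share a line. For hypersurfaces given by equations, finding such a
line is the subject of Smale's 17th problem, which concerns the average
case \cite{BP11,BC11,Lai17}. The work closest to ours is rigid
continuation \cite{Lai20,BCL23}, which moves each hypersurface by unitary
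maps. It evaluates the equations, and its cost is bounded on average over
random rotations of the hypersurfaces, in terms of an averaged condition
number. Beltr\'an and Shub \cite{BS09} proved that there are continuation
paths whose cost is logarithmic in the condition number, but their
construction needs the solution. We know of no published worst-case
polynomial bound on the number of projections for this class of sets.

\subsection{Contributions of this paper}

Our main result is Theorem \ref{thm:main}. Let
$K_1,\dots,K_m\subset\CC^n$ be pure-dimensional algebraic sets of degree
at most $D$ whose codimensions add up to at most $n$. From any starting
point $x_0$, we find a point $x$ with
\[
\max_l d(x,K_l)\le\epsilon\Big(\max_l d(x_0,K_l)+\|x-x_0\|\Big).
\]
The expected number of projections and arithmetic operations is bounded
by a universal polynomial in $n$, $D$ and $\log(1/\epsilon)$. The bound
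does not depend on the coefficients of the equations, the singularities
of the sets, or the angles at which they meet. For cones whose
codimensions add up to less than $n$, we obtain a unit vector within
$\epsilon$ of every cone (Corollary \ref{cor:main}). The degree can be
replaced by a smaller quantity, the \emph{chart degree}, which is at most
$r+1$ for the matrices of rank at most $r$.

The algorithm, given in Section \ref{sec:alg}, follows the flow of the
Newton step in complex time. Each iteration takes a Taylor step of high
order in a random time direction and projects back onto the sets. Two
observations drive the analysis. First, the degeneracy of the problem is
measured by a bounded holomorphic function, unknown to the algorithm, and
a random walk is unlikely to make such a function very small. Second, a
set may have sheets that are too close to tell apart, and we cannot
perturb its equations to separate them. We show that they need not be
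told apart: the iterates may jump between sheets and step over branch
points, and they still stay close to one exact trajectory (Lemma
\ref{lem:shadow}).

Sections \ref{sec:sheets} to \ref{sec:global} contain the proof. Section
\ref{sec:lower} proves exponential lower bounds when there is one more
codimension, and when the sets are real.

Several ingredients are borrowed. The product space is due to Pierra
\cite{Pie84}, and the Newton flow is the global Newton method of Smale
\cite{Sma76}. Step lengths are estimated from Taylor coefficients in path
trackers such as \cite{TVV20}. The random walk is Muller's walk on
spheres \cite{Mul56}, and we count its steps with the squared
submartingale argument of Binder and Braverman \cite{BB12}.

\subsection{Notation}

We write $\BB(x,r)$ for a closed ball, $d(x,X)$ for the distance to a set
$X$, and $T_yX$ for the tangent space at a smooth point $y$. We write
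$P_X(x)$ for the nearest point returned by the projection routine, which
may break ties by any measurable rule. Arithmetic is exact. Evaluating an
elementary function or drawing a uniform random number counts as one
operation.

\section{Preliminaries}

In this section, we define our class of sets and collect some tools. All
complex algebraic sets are nonempty and \emph{pure-dimensional}, meaning
that their irreducible components have the same dimension. The degree is
the sum of the degrees of the components.

\begin{defn}\label{def:chart}
(Chart degree) Let $X\subset\CC^n$ be algebraic of dimension $k$, and let
$D\ge1$ be an integer. A set $I\subset\{1,\dots,n\}$ of size $k$ is a
\emph{$D$-chart} if, for each $\alpha\notin I$, some nonzero polynomial
of degree at most $D$ in the variables $(x_I,x_\alpha)$ vanishes on $X$.
The chart is \emph{adapted} to a smooth point $y\in X$ if
\[
\|v\|\le n^D\|v_I\|\quad\mbox{for all }v\in T_yX.
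\]
We say that $X$ has \emph{chart degree at most $D$} if there are
orthonormal coordinates on $\CC^n$ in which every smooth point of $X$ has
an adapted $D$-chart.
\end{defn}

\begin{prop}\label{prop:chart}
(Sets of small chart degree)
\begin{enumerate}
\item[(a)] A set of degree at most $D$ has chart degree at most $D$.
\item[(b)] For $1\le r<\min(n_1,n_2)$, the set of complex $n_1\times n_2$
matrices of rank at most $r$ has chart degree at most $r+1$.
\item[(c)] Having chart degree at most $D$ is preserved by translations,
dilations, unitary maps and Cartesian products.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Taking the closure of a linear image does not increase the degree,
and an irreducible set of degree $\delta$ is the zero set of polynomials
of degree at most $\delta$ \cite{Hei83}. Apply this to the image of each
component under $x\mapsto(x_I,x_\alpha)$ and multiply the polynomials.
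This shows that every $I$ of size $k$ is a $D$-chart. Choose $I$ to give
a $k\times k$ minor of largest modulus in a basis matrix of $T_yX$. By
Cramer's rule, each other coordinate of $v\in T_yX$ is a combination of
the entries of $v_I$ with coefficients of modulus at most $1$. Hence
$\|v\|\le n\|v_I\|$.

(b) A smooth point $y$ has rank $r$. Write it in blocks, where $y_{11}$
is an $r\times r$ submatrix whose determinant has largest modulus. Let
$I$ consist of the entries outside the block $y_{22}$. The bordered
minors show that $I$ is an $(r+1)$-chart. The entries of
$P=y_{21}y_{11}^{-1}$ and $Q=y_{11}^{-1}y_{12}$ have modulus at most $1$,
so $\|P\|\le n_1/2$ and $\|Q\|\le n_2/2$. Tangent vectors satisfy
$v_{22}=v_{21}Q+Pv_{12}-Pv_{11}Q$. Therefore
$\|v\|\le(1+n_1/2)(1+n_2/2)\|v_I\|\le n_1n_2\|v_I\|$.

(c) For products, take the union of charts of the factors. The other
cases are immediate.
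\end{proof}

We use two published results.
\begin{enumerate}
\item[(F1)] The tangent cone of a $k$-dimensional complex algebraic set
at any of its points is a complex algebraic cone of dimension $k$
\cite[Section 8]{Chi89}.
\item[(F2)] Let $f\ne0$ be a polynomial of degree at most $\ell$ on
$\CC^k$, and let $B$ be a ball. The set where
$|f|\le\delta\max_B|f|$ occupies at most the fraction
$8k\delta^{1/\ell}$ of $B$. This is the Remez inequality of \cite{BG73}
applied to $|f|^2$.
\end{enumerate}
The next lemma is a form of the classical Newton polygon estimate.

\begin{lem}\label{lem:roots}
(Moduli of roots) Let $c_0,\dots,c_\ell$ be complex functions on a
connected space, not all zero, with
$|c_j(\sigma)|\le\gamma|c_j(\hat\sigma)|$ for all $j,\sigma,\hat\sigma$.
If $\lambda$ is continuous and $\sum_jc_j\lambda^j\equiv0$, then
\[
|\lambda(\sigma)|\le(\ell\gamma^2)^{\ell(\ell+1)}|\lambda(\hat\sigma)|
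\quad\mbox{for all }\sigma,\hat\sigma.
\]
\end{lem}

\begin{proof}
Fix $\sigma_0$. Where $\lambda\neq0$, the largest of the terms
$|c_j\lambda^j|$ is positive and at most $\ell$ times the second largest.
So $\log|\lambda|$ is within $\log(\ell\gamma^2)$ of one of the numbers
$(j-i)^{-1}\log|c_i(\sigma_0)/c_j(\sigma_0)|$, where $i<j$ and
$c_i,c_j\neq0$. There are at most $\ell(\ell+1)/2$ such numbers. The
range of $|\lambda|$ is connected. Hence either $\lambda\equiv0$, or
$\log|\lambda|$ ranges over an interval of length at most
$\ell(\ell+1)\log(\ell\gamma^2)$.
\end{proof}

\section{The Newton flow and the algorithm}\label{sec:alg}

In this section, we state the algorithm for one set and one linear map.
We are given
\begin{itemize}
\item an algebraic set $Z\subset\CC^M$ of dimension $k$, where
$1\le k<M$, with chart degree at most $D$ and $d(0,Z)\le1$,
\item a linear map $A_0:\CC^M\to\CC^k$ with $\|A_0\|\le1$, and
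$\epsilon\in(0,1/4]$.
\end{itemize}
We look for
\begin{equation}\label{eq:goal}
z\in Z\quad\mbox{such that}\quad\|A_0z\|\le2\epsilon(1+\|z\|).
\end{equation}
For the SIP, $Z$ will be $K_1\times\dots\times K_m$, and $\|A_0z\|$ will
be the distance from $z$ to the diagonal.

The algorithm replaces $A_0$ by a map $A$ with $\|A-A_0\|\le\epsilon$, so
$\|A\|\le2$. At a smooth point $z$ where $A$ is injective on $T_zZ$,
define $V(z)$ by
\[
V(z)\in T_zZ,\qquad AV(z)=Az.
\]
The \emph{Newton flow} $\phi_z(t)=z+\sum_{j\ge1}a_jt^j$ is the local
solution of $\phi_z'=V(\phi_z)$ in complex time $t$. It is characterized
by
\begin{equation}\label{eq:flow}
\phi_z(0)=z,\qquad\phi_z(t)\in Z,\qquad A\phi_z(t)=e^tAz.
\end{equation}

The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
S=M+D+\lceil\log(1/\epsilon)\rceil,\qquad L=40S,\qquad R=e^{42S},
\qquad\Lambda=\exp(S^{c}),\\
T=\lceil2\cdot10^6L^2\log^2\Lambda\rceil,\qquad
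p=\lceil(2T+6)D\log_2\Lambda\rceil,
\end{gathered}
\end{equation}
where $c$ is a sufficiently large absolute constant.

\begin{algorithm}\label{alg:main}
(Random Newton flow) This algorithm looks for a solution of
\eqref{eq:goal}.

\smallskip\noindent
01 Draw $A$ uniformly from the Frobenius ball of radius $\epsilon$ about
$A_0$.\\
02 Draw $\xi$ uniformly from $\BB(0,1)$ and set $z_0=P_Z(\xi)$.\\
03 For $i=0,\dots,T-1$\\
04 \quad If $\|Az_i\|\le\epsilon(1+\|z_i\|)$, return $z_i$.\\
05 \quad Compute $\tilde a_1,\dots,\tilde a_p$ by Algorithm
\ref{alg:taylor} at $z_i$.\\
06 \quad Set
$s_i=\min\{1,\frac14\min_{1\le j\le p}(R/\|\tilde a_j\|)^{1/j}\}$.\\
07 \quad Draw $t_i$ uniformly from the circle $\{t\in\CC:|t|=s_i\}$.\\
08 \quad Set $z_{i+1}=P_Z(z_i+\sum_{j=1}^p\tilde a_jt_i^j)$.\\
09 end for\\
10 Report failure.
\end{algorithm}

\begin{algorithm}\label{alg:taylor}
(Taylor coefficients from projections) Given $z\in Z$, this algorithm
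approximates the coefficients $a_1,\dots,a_p$ of $\phi_z$. Let $N=2p^2$
and $\theta=2^{-3N}$, and let $e_1,\dots,e_M$ be the standard basis.

\smallskip\noindent
01 Let $q$ be the constant polynomial $z$.\\
02 Repeat $N$ times\\
03 \quad For each of the $N$ nodes $t$ with $t^N=2^{-pN}$\\
04 \qquad Set $y=P_Z(q(t))$.\\
05 \qquad For $h=\theta^2,\theta^4,\dots,\theta^{2(2MD+1)}$, form the
matrix with columns\\
\phantom{05} \qquad $(P_Z(y+he_\alpha)-y)/h$, $\alpha=1,\dots,M$.\\
06 \qquad Let $\tilde\Pi$ be the entrywise median of these matrices,
taken\\
\phantom{06} \qquad separately for real and imaginary parts.\\
07 \qquad Let $v(t)$ be a least squares solution of
$(\Id-\tilde\Pi)v=0$, $Av=Ay$.\\
08 \quad end for\\
09 \quad Replace $q$ by the polynomial of degree at most $N$ with
$q(0)=z$\\
\phantom{09} \quad and $q'(t)=v(t)$ at the nodes.\\
10 end repeat\\
11 Return the coefficients of $t,\dots,t^p$ in $q$.
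\end{algorithm}

A point returned by Algorithm \ref{alg:main} satisfies \eqref{eq:goal}.
One run makes $O(Tp^4M^2D)$ projections, and its total cost is polynomial
in $S$. The algorithm uses the numbers $k$ and $D$, but not the charts or
the coordinates of Definition \ref{def:chart}.

\begin{rem}
(Connection with the Newton method) The point $z-V(z)$ is where the
tangent plane $z+T_zZ$ meets $\ker A$. For a product of $n$ hypersurfaces
in $\CC^n$ and $A=A_0$, it corresponds to the common point of the $n$
tangent hyperplanes. This is the complex form of the step in
\cite[Section 4]{Pang15b}. Backtracking would try $z+tV(z)$ with
$t\in[-1,0)$. Line 08 adds terms of higher order and lets $t$ be complex,
so the residual $\|Az\|$ is allowed to increase.
\end{rem}

\section{The sheets of an algebraic set}\label{sec:sheets}

In this section, we describe $Z$ away from the zeros of a bounded
holomorphic function. We call a quantity \emph{moderate} if it is at most
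$\exp(S^{c'})$ for an absolute constant $c'$ that does not depend on $c$.
The letter $C$ denotes moderate numbers, and may change from line to
line. We choose $c$ last, so that $\Lambda$ exceeds each of the finitely
many moderate numbers that occur.

Use the coordinates of Definition \ref{def:chart}. Fix a $D$-chart $I$
that is adapted to at least one smooth point, and write $z=(u,w)$ with
$u=z_I\in\CC^k$. For $\alpha\notin I$, fix a square-free polynomial
$F_\alpha(u,w_\alpha)$ of degree at most $D$ that vanishes on $Z$, scaled
so that its largest coefficient has modulus $1$. It involves $w_\alpha$,
because the image of $Z$ under $z\mapsto u$ has interior. Let $b(u)$ be
its leading coefficient in $w_\alpha$, and let $r_1,\dots,r_\ell$ be its
roots. Put
\[
G_\alpha(u,\lambda)
=\operatorname{Res}_{w_\alpha}\big(F_\alpha(u,w_\alpha),
F_\alpha(u,w_\alpha+\lambda)\big)
=b(u)^{2\ell}\prod_{i,j}(\lambda+r_i-r_j).
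\]
This polynomial has degree at most $2D^2$, and degree at most $D^2$ in
$\lambda$. Its coefficient of $\lambda^\ell$ is
$b^{2\ell}\prod_{i\ne j}(r_i-r_j)$, which is not identically zero.

List the nonzero coefficients of all $F_\alpha$ as polynomials in
$w_\alpha$, and of all $G_\alpha$ as polynomials in $\lambda$. Scale each
to have maximum modulus $1$ on $\{\|u\|\le6R\}$. We call the results the
\emph{factors}, and we let $\Delta(u)$ be their product. There are at
most $4MD^2$ factors, each of degree at most $2D^2$. On
$\{\|u\|\le6R\}$, each has modulus at least $|\Delta|$.

\begin{lem}\label{lem:sheets}
(Sheets) Let $\|u_0\|\le5R$ and $\Delta(u_0)\ne0$. Let $U$ be an open
ball about $u_0$ of radius at most $|\Delta(u_0)|/2$. Then the part of
$Z$ over $U$ is a disjoint union of graphs of holomorphic maps on $U$,
called sheets. If $g$ is one of these maps or the difference of two of
them, then
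\[
\sup_U\|g\|\le C_0\inf_U\|g\|,\qquad C_0:=(9D^2)^{2D^4}.
\]
\end{lem}

\begin{proof}
By Cauchy's estimate, each factor is $1$-Lipschitz on $U$. So its modulus
on $U$ is between $1/2$ and $3/2$ times its modulus at $u_0$. In
particular, each $F_\alpha(u,\cdot)$ has constant degree and simple
roots, and the roots are holomorphic on $U$. The common zero set of the
$F_\alpha$ over $U$ is thus a finite disjoint union of graphs. Since $Z$
has pure dimension $k$, it contains each graph that it meets. The
coordinates of $g$ are roots of the $F_\alpha$ or of the $G_\alpha$.
Lemma \ref{lem:roots} with $\gamma=3$ gives the inequality.
\end{proof}

The set $Z^\circ=\{z\in Z:\Delta(u)\neq0,\ \|z\|<5R\}$ is therefore a
complex manifold. For $z\in Z^\circ$, let $\chi(u)=(u,g(u))$ parametrize
the sheet through $z$, and define the holomorphic functions
\[
J(z)=\det(A\chi'(u)),\qquad
\Theta(z)=(22RC_0)^{-k}\Delta(u)^{k+1}J(z).
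\]
Lemma \ref{lem:sheets} and Cauchy's estimate give
$\|A\chi'(u)\|\le22RC_0/|\Delta(u)|$. Hence
\begin{equation}\label{eq:theta}
|\Theta|\le|\Delta|\le1\quad\mbox{and}\quad|\Theta|\le|J|
\quad\mbox{on }Z^\circ.
\end{equation}

\begin{lem}\label{lem:start}
(The first projection) There is $\eta_0\le1/2$, with $1/\eta_0$ moderate,
such that the following holds with probability at least $9/10$ over lines
01 and 02 of Algorithm \ref{alg:main}. For some chart, $z_0\in Z^\circ$
and $|\Theta(z_0)|\ge\eta_0$.
\end{lem}

\begin{proof}
We have $\|\xi-z_0\|\le2$ and $\|z_0\|\le3$. If $y$ is a nearest point of
$Z$ to $\xi$, then $\re\langle\xi-y,\cdot\rangle\le0$ on the tangent cone
at $y$. By (F1), $\xi-y$ lies in a complex subspace of dimension at most
$M-k$ determined by $y$. The pairs $(y,\xi)$ with $y$ singular thus form
a semialgebraic set of real dimension at most $2(k-1)+2(M-k)<2M$. So
$z_0$ is almost surely a smooth point.

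On the normal bundle of the smooth part of $Z$, the map $(y,v)\mapsto y+v$
has Jacobian $|\det(\Id-H_v)|$, where $H_v$ is the shape operator. Complex
submanifolds are minimal, so $H_v$ has trace zero. If $y$ is a nearest
point to $y+v$, then $\Id-H_v$ is positive semidefinite, and the
inequality of arithmetic and geometric means bounds the Jacobian by $1$.
The area formula now gives
\begin{equation}\label{eq:density}
\PP(z_0\in E)\le C\operatorname{vol}_{2k}(E)
\end{equation}
for every Borel set $E$ of smooth points.

Fix a chart and $\delta>0$. Let $E$ be the set of smooth points of norm
at most $3$ to which the chart is adapted and at which
$|\Delta|\le\delta$. On $E$, the map $z\mapsto u$ has real Jacobian at
least $M^{-2kD}$, and almost all of its fibers have at most $D^M$ points.
Therefore
\[
\operatorname{vol}_{2k}(E)\le M^{2kD}D^M
\operatorname{vol}_{2k}\{u:\|u\|\le6R,\ |\Delta(u)|\le\delta\}.
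\]
Where $|\Delta|\le\delta$, some factor has modulus at most
$\delta^{1/(4MD^2)}$. Apply (F2) to each factor, use \eqref{eq:density},
and sum over the at most $2^M$ charts. For a moderate $1/\delta$, we find
that with probability at least $19/20$, every chart adapted to $z_0$ has
$|\Delta|>\delta$ at $z_0$.

Condition on such a $z_0$ and fix an adapted chart. Then $J(z_0)$ is a
polynomial of degree $k$ in the entries of $A$. For the maps
$Az=A_0z+\lambda u$, it is a monic polynomial of degree $k$ in $\lambda$.
Its maximum modulus on the ball in line 01 is therefore at least
$(\epsilon/\sqrt k)^k$. By (F2), $1/|J(z_0)|$ is moderate with
probability at least $19/20$.
\end{proof}

From now on we condition on the event in Lemma \ref{lem:start}, and we
fix $A$, $z_0$ and the chart. Put
\[
\eta=\eta_0^{21},\qquad
\Omega=\{z\in Z^\circ:\|z\|<4R,\ |\Theta(z)|>\eta\}.
\]
In the next lemma, the points $y$ and $\hat y$ may lie on different
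sheets.

\begin{lem}\label{lem:local}
(Local estimates) Let $\zeta\in\Omega$, $Y=Z\cap\BB(\zeta,4/\Lambda)$ and
$y\in Y$.
\begin{enumerate}
\item[(a)] We have $y\in Z^\circ$, and $\|v\|\le\Lambda\|Av\|$ for
$v\in T_yZ$. The flow $\phi_y$ is holomorphic on $|t|\le1/\Lambda$ with
values in $Z^\circ$. On this disc, $\|\phi_y'\|\le\Lambda$ and
$|\Theta\circ\phi_y-\Theta(y)|<\eta$.
\item[(b)] $\|V(y)-V(\hat y)\|\le\Lambda\|y-\hat y\|$ for all
$\hat y\in Y$.
\item[(c)] $d(y+v,Z)\le\Lambda\|v\|^2$ for all $v\in T_yZ$.
\item[(d)] There is a set $\Sigma_y$ of at most $MD$ nonnegative numbers
such that, for every $\hat y\in Y$, some $\mu\in\Sigma_y$ satisfies
\[
\mu\le\Lambda\|\hat y-y\|\quad\mbox{and}\quad
d(\hat y-y,T_yZ)\le\Lambda(\|\hat y-y\|^2+\mu).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\zeta=(u_0,w_0)$. Let $U$ and $U_1$ be the open balls about $u_0$
of radii $\eta/2$ and $\eta/4$. By \eqref{eq:theta}, Lemma
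\ref{lem:sheets} applies to $U$. The sheets that meet $\BB(\zeta,1)$ are
bounded by $C$ on $U$, so their first and second derivatives are bounded
by $C$ on $U_1$.

Let $y=(u,g(u))$ and $\hat y=(\hat u,\hat g(\hat u))$ lie on two such
sheets, with $u,\hat u\in U_1$. Then
$\|g(u)-\hat g(u)\|\le C\|y-\hat y\|$. Lemma \ref{lem:sheets} extends
this bound on $g-\hat g$ to all of $U$. Cauchy's estimate and the bound
on second derivatives then give
\begin{equation}\label{eq:lip}
\|g'(u)-\hat g'(\hat u)\|\le C\|y-\hat y\|.
\end{equation}
At $\zeta$, the matrix $A\chi'$ has moderate norm and a determinant of
modulus greater than $\eta$. So its inverse has moderate norm. By
\eqref{eq:lip}, this remains true on $Z\cap\BB(\zeta,1/C)$. On this set,
$V(y)=\chi'(A\chi')^{-1}Ay$ is bounded and Lipschitz with moderate
constants, which proves (b). Part (a) follows from the existence theorem
for holomorphic differential equations on the sheet through $y$, because
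$\Theta\circ\chi$ has a moderate gradient on $U_1$.

Part (c) is Taylor's theorem if $\|v\|<1/\Lambda$, and is trivial
otherwise. For (d), let $\Sigma_y$ consist of the numbers
$|r-g_\alpha(u)|$, where $\alpha\notin I$ and $r$ is a root of
$F_\alpha(u,\cdot)$. Take $\mu=\|\hat g(u)-g(u)\|_\infty$. Then
$\mu\in\Sigma_y$ and $\mu\le C\|\hat y-y\|$. By Lemma \ref{lem:sheets},
$\hat y$ is within $C\mu$ of $(\hat u,g(\hat u))$, and this point is
within $C\|\hat u-u\|^2$ of $y+T_yZ$.
\end{proof}

The next estimate is uniform over all paths, however long they are and
however they wind around the branch points.

\begin{lem}\label{lem:shadow}
(Shadowing) Let $0<\nu\le\Lambda^{-3}$. Let $\zeta_\sigma\in\Omega$ and
$q_\sigma\in\CC^M$ be continuous paths, $0\le\sigma\le1$. Suppose that
$\|q_0-\zeta_0\|\le\nu$, and that for all $\sigma$ and $\alpha$,
\[
\|A(q_\sigma-\zeta_\sigma)\|\le\nu\quad\mbox{and}\quad
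|F_\alpha(q_\sigma)|\le\nu^D.
\]
Then $\|q_\sigma-\zeta_\sigma\|\le\Lambda\nu$ for all $\sigma$.
\end{lem}

\begin{proof}
Since $\Lambda\nu<1/\Lambda$, it suffices by continuity to prove the
bound on an initial interval where
$\|q_\sigma-\zeta_\sigma\|\le1/\Lambda$. Write
$q_\sigma=(u_\sigma,w_\sigma)$. Every factor has modulus in $[\eta/2,1]$
at $u_\sigma$. Let $y_\sigma$ be the point over $u_\sigma$ on the sheet
through $\zeta_\sigma$. This is a continuous path, and
$\|q_0-y_0\|\le C\nu$.

Fix $\alpha$, and let $\omega(\sigma)$ be coordinate $\alpha$ of
$q_\sigma$. Label the roots of $F_\alpha(u_\sigma,\cdot)$ continuously as
$r_1(\sigma),\dots,r_\ell(\sigma)$, where $r_1(\sigma)$ is coordinate
$\alpha$ of $y_\sigma$.

\textbf{Claim 1:} At every $\sigma$, some root is within $C\nu$ of
$\omega$.

By the scaling of $F_\alpha$, one of its coefficients as a polynomial in
$w_\alpha$ has maximum modulus at least $1$ on $\{\|u\|\le6R\}$. This
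coefficient has modulus at least $\eta/2$ at $u_\sigma$. Hence
$|b|\prod_j(1+|r_j|)\ge\eta/2$, while
$|b|\prod_j|\omega-r_j|\le\nu^D$. So
$|\omega-r_j|\le(2\nu/\eta)(1+|r_j|)$ for some $j$. Since
$|\omega|\le5R$ and $2\nu/\eta\le1/2$, the claim follows.

\textbf{Claim 2:} $|\omega-r_1|\le C\nu$ at every $\sigma$.

Let $e=|\omega-r_1|$. Choose $\delta=C\nu$ to bound both $e(0)$ and the
distance in Claim 1. Apply Lemma \ref{lem:roots} to
$G_\alpha(u_\sigma,\cdot)$ with $\gamma=2/\eta$. It shows that each
$|r_j-r_1|$ changes by at most a moderate ratio $\Gamma$ along the whole
path. Whenever $e\ge2\delta$, Claim 1 shows that $e$ is within a ratio
$2$ of some $|r_j-r_1|$. It is then within a ratio $2\Gamma$ of one of
the $\ell\le D$ fixed numbers $|r_j(0)-r_1(0)|$. By continuity, $e$ takes
every value in $[2\delta,\max e]$. Therefore
$\max e\le2\delta(2\Gamma)^{2D}$, which proves the claim.

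Claim 2 gives $\|q_\sigma-y_\sigma\|\le C\nu$, so
$\|A(y_\sigma-\zeta_\sigma)\|\le C\nu$. The points $y_\sigma$ and
$\zeta_\sigma$ lie on one sheet, over base points at most $1/\Lambda$
apart. As in the proof of Lemma \ref{lem:local}, $\chi'$, $\chi''$ and
$(A\chi')^{-1}$ have moderate norms there. Taylor's theorem gives
$\|y_\sigma-\zeta_\sigma\|\le C\|A(y_\sigma-\zeta_\sigma)\|$. Hence
$\|q_\sigma-\zeta_\sigma\|\le C\nu\le\Lambda\nu$.
\end{proof}

\section{Analysis of one iteration}\label{sec:step}

In this section, we show that projections determine the Taylor
coefficients, and that the resulting step is both long and accurate.
Recall from \eqref{eq:par} that $2^p\ge\Lambda^6$.

\begin{lem}\label{lem:taylor}
(Accuracy of Algorithm \ref{alg:taylor}) Let $\zeta\in\Omega$ and
$z\in Z\cap\BB(\zeta,1/\Lambda)$. Then the output at $z$ satisfies
$\|\tilde a_j-a_j\|\le16^{-p}$ for $1\le j\le p$.
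\end{lem}

\begin{proof}
\textbf{Claim:} If the point $y$ in line 04 lies in
$\BB(\zeta,2/\Lambda)$, then the vector $v$ in line 07 satisfies
$\|v-V(y)\|\le2^{-N}$.

Let $\Pi$ be the orthogonal projector onto $T_yZ$, and let
$\delta=5\Lambda\theta$. The $2MD+1$ intervals $(\theta h,2\Lambda h]$
given by line 05 are disjoint. So a majority of them miss the set
$\Sigma_y$ of Lemma \ref{lem:local}(d). Take such an $h$, and let
$f=(P_Z(y+he)-y)/h$ for a unit vector $e$. Then $\|f\|\le2$. The number
$\mu$ that belongs to $\hat y=y+hf$ is at most $2\Lambda h$, and hence at
most $\theta h$. Parts (d) and (c) of Lemma \ref{lem:local} give
\[
\|f-\Pi f\|\le\delta\quad\mbox{and}\quad
\|e-f\|\le\|e-\Pi e\|+\delta.
\]
Therefore
$\|\Pi e-\Pi f\|^2=\|e-\Pi f\|^2-\|e-\Pi e\|^2\le4\delta+4\delta^2$, and
$\|f-\Pi e\|\le4\sqrt\delta$. Taking medians gives
$\|\tilde\Pi-\Pi\|\le6M\sqrt\delta$.

Let $W$ be the matrix obtained by stacking $\Id-\Pi$ and $A$, and define
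$\tilde W$ likewise from $\tilde\Pi$. By Lemma \ref{lem:local}(a), the
least singular value of $W$ is at least $1/(4\Lambda)$. That of
$\tilde W$ is then at least $1/(8\Lambda)$. Since
$v-V(y)=\tilde W^\dagger(W-\tilde W)V(y)$ and $\|V(y)\|\le\Lambda$, we
get $\|v-V(y)\|\le\Lambda^4\sqrt\theta\le2^{-N}$. This proves the claim.

Let $r=2^{-p}$, and let $E$ be the maximum of $\|q-\phi_z\|$ on
$|t|\le r$. Initially $E\le\Lambda r\le\Lambda^{-2}$. Suppose that
$E\le\Lambda^{-2}$ at the start of a round. At each node,
$\|y-\phi_z(t)\|\le2E$, and both points lie in $\BB(\zeta,2/\Lambda)$. The
claim and Lemma \ref{lem:local}(b) give
\[
\|v(t)-\phi_z'(t)\|\le2\Lambda E+2^{-N}.
\]
Interpolation at the nodes enlarges a uniform error by at most a factor
$N$ on $|t|\le r$. The $j$th Taylor coefficient of $\phi_z'$ has norm at
most $\Lambda^{j+1}$, so $\phi_z'$ differs from its own interpolant by at
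most $2\sum_{j\ge N}\Lambda^{j+1}r^j\le2^{-N}$. After integration, the
new error is at most
\[
r\big(N(2\Lambda E+2^{-N})+2^{-N}\big)\le E/2+2^{-N}.
\]
After $N$ rounds, $E\le3\cdot2^{-N}$. Cauchy's estimate gives
$\|\tilde a_j-a_j\|\le3\cdot2^{-N}r^{-p}\le16^{-p}$.
\end{proof}

\begin{lem}\label{lem:step}
(Length and accuracy of a step) Let $\zeta\in\Omega$ and $z\in Z$ satisfy
$\|z\|\le R$ and $\|z-\zeta\|\le\nu$, where
$\Lambda^{-2T-5}\le\nu\le\Lambda^{-5}$. Let $s$ and
$\tilde q(t)=z+\sum_{j=1}^p\tilde a_jt^j$ be given by lines 05 and 06 of
Algorithm \ref{alg:main} at $z$.
\begin{enumerate}
\item[(a)] If $r\le1$ and $\phi_\zeta$ extends to a holomorphic map from
$\{|t|<r\}$ into $\Omega$, then $s\ge r/20$.
\item[(b)] Let $\tau_\sigma$ be a path from $0$ in $\{|t|\le s\}$, and
let $\zeta_\sigma$ be a path from $\zeta$ in $\Omega$ with
$A\zeta_\sigma=e^{\tau_\sigma}A\zeta$. Then for all $\sigma$,
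\[
\|\zeta_\sigma\|\le3R\quad\mbox{and}\quad
\|P_Z(\tilde q(\tau_\sigma))-\zeta_\sigma\|\le\Lambda^2\nu.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $r_1$ be the smaller of $r$ and the radius of convergence of
$\phi_z$. By the identity theorem, \eqref{eq:flow} holds for $|t|<r_1$.
So $F_\alpha(\phi_z(t))=0$ and
$\|A(\phi_z(t)-\phi_\zeta(t))\|\le6\nu$ there. Lemma \ref{lem:shadow},
applied along rays, gives
$\|\phi_z(t)-\phi_\zeta(t)\|\le6\Lambda\nu\le1/\Lambda$. By Lemma
\ref{lem:local}(a), the Taylor series of $\phi_z$ at every such $t$ has
radius of convergence at least $1/\Lambda$. So $\phi_z$ has no singular
point on $|t|=r_1$, which forces $r_1=r$.

We now have $\|\phi_z\|\le4R+1$ on $|t|<r$. Cauchy's estimate and Lemma
\ref{lem:taylor} give $\|\tilde a_j\|\le5R/r^j$, and so $s\ge r/20$.

(b) Let $q(t)=z+\sum_{j=1}^pa_jt^j$. For $|t|\le2s$, the choice of $s$
gives $\|\tilde q(t)\|\le2R$, and Lemma \ref{lem:taylor} gives
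$\|q(t)-\tilde q(t)\|\le2^{-p}$. The polynomial $F_\alpha\circ q$ is
therefore bounded by $\Lambda$ on $|t|\le2s$. It vanishes to order at
least $p+1$ at $0$, because $F_\alpha\circ\phi_z=0$. By the Schwarz lemma
and \eqref{eq:par},
\[
|F_\alpha(q(t))|\le\Lambda2^{-p}\le\nu^D\quad\mbox{for }|t|\le s.
\]
Moreover, $Aq$ is the Taylor polynomial of $e^tAz$, so
$\|Aq(t)-e^tA\zeta\|\le2R2^{-p}+6\nu\le7\nu$ for $|t|\le s$. Lemma
\ref{lem:shadow} gives $\|q(\tau_\sigma)-\zeta_\sigma\|\le7\Lambda\nu$.
Hence $\|\tilde q(\tau_\sigma)-\zeta_\sigma\|\le8\Lambda\nu$, and
$\|\zeta_\sigma\|\le3R$. Projecting onto $Z$ at most doubles the distance
to the point $\zeta_\sigma\in Z$, and $16\Lambda\le\Lambda^2$.
\end{proof}

\begin{rem}
(Steps beyond the radius of convergence) Part (b) does not assume that
the series $\phi_z$ converges on $|t|\le s$. For example, if
$Z=\{w^2=\delta^2u\}$ and $\delta$ is small enough, then the first $p$
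coefficients do not reveal the branch point at $u=0$. The algorithm steps
over it and may land on either sheet. This is why no number such as
$\log(1/\delta)$ enters our bound.
\end{rem}

\section{Global convergence with polynomially many projections}
\label{sec:global}

In this section, we compare the iterates with a Brownian motion along the
exact Newton flow, and then return to the SIP.

\begin{thm}\label{thm:walk}
(Success of Algorithm \ref{alg:main}) Algorithm \ref{alg:main} returns a
solution of \eqref{eq:goal} with probability at least $3/4$.
\end{thm}

\begin{proof}
We continue to condition on the event in Lemma \ref{lem:start}. It
suffices to bound the conditional probability of failure by $3/20$. Let
\[
\mathcal R=\{(t,\zeta)\in\CC\times\Omega:
A\zeta=e^tAz_0,\ |\re t|<L\}.
\]
Since $A$ is locally biholomorphic on $\Omega$, the set $\mathcal R$ is a
Riemann surface with local coordinate $t$. Let $\rho(t,\zeta)$ be the
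radius of the largest open disc about $t$ over which $\mathcal R$ has a
continuous section through $(t,\zeta)$. Then $0<\rho\le L-|\re t|$. By
Lemma \ref{lem:local}(a),
\begin{equation}\label{eq:safe}
|\Theta(\zeta)|\ge2\eta,\quad\|\zeta\|\le3R,\quad|\re t|\le L-1
\quad\Longrightarrow\quad\rho(t,\zeta)\ge1/\Lambda.
\end{equation}
In particular $\rho(0,z_0)\ge1/\Lambda$. Put $\Phi=\log(L/\rho)\ge0$ and
$\kappa=1/(20L)$.

\textbf{Claim 1:} The function $\Phi$ is continuous and subharmonic. At
every point, the mean of $\Phi^2$ over the circle of radius $\kappa\rho$
exceeds its value at the center by at least $\kappa^2/48$.

Take a point over $\bar t$, with $\rho=\bar\rho$ and $\Phi=\bar\Phi$. The
section over the largest disc fails to extend across some boundary point
$t^*$, since otherwise the local extensions would glue to a section over
a larger disc. Along the section we therefore have
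\[
\bar\rho-|t-\bar t|\le\rho\le|t-t^*|.
\]
So $\Phi$ is continuous, and it lies above the harmonic function
$\log(L/|t-t^*|)$, with equality at $\bar t$. This gives the mean value
inequality. On the third of the circle $|t-\bar t|=\kappa\bar\rho$ that
is nearest to $t^*$, we have
$|t-t^*|^2\le\bar\rho^2(1-\kappa+\kappa^2)$, and so
$\Phi-\bar\Phi\ge\kappa/4$. Averaging
$\Phi^2=\bar\Phi^2+2\bar\Phi(\Phi-\bar\Phi)+(\Phi-\bar\Phi)^2$ over the
circle proves the claim.

Let $B_\sigma$ be a planar Brownian motion with $B_0=0$. Put
$\sigma_0=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$
at which $|B_\sigma-B_{\sigma_i}|=s_i$. Once the algorithm has stopped,
put $\sigma_{i+1}=\sigma_i$. By the strong Markov property and rotation
invariance, we may take $t_i=B_{\sigma_{i+1}}-B_{\sigma_i}$ in line 07.

Lift $B$ to a path $(B_\sigma,\zeta_\sigma)$ in $\mathcal R$ that starts
at $(0,z_0)$, and stop the lift at the first time $\sigma^*$ at which
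$\rho=1/(2\Lambda)$. This time is almost surely finite, since $B$ leaves
the strip $|\re t|<L$. Call an index $i<T$ \emph{active} if
$\sigma_i<\sigma^*$ and the test in line 04 fails at $z_0,\dots,z_i$. Let
$\nu_i=\Lambda^{2i-2T-5}$.

\textbf{Claim 2:} If $i$ is active, then
$\|z_i-\zeta_{\sigma_i}\|\le\nu_i$ and
$s_i\ge\kappa\rho(B_{\sigma_i},\zeta_{\sigma_i})$. Moreover,
$\|\zeta_\sigma\|\le3R$ and $\re B_\sigma>-2S$ for
$\sigma_i\le\sigma\le\min(\sigma_{i+1},\sigma^*)$.

The first inequality holds for $i=0$. Suppose that it holds for an active
$i$. Since $\|Az_0\|\le6$ and the test fails,
\[
\epsilon(1+\|z_i\|)<\|Az_i\|\le6\exp(\re B_{\sigma_i})+\epsilon/2.
\]
It follows that $\|z_i\|\le6e^L/\epsilon\le R$ and
$\re B_{\sigma_i}\ge-\log(12/\epsilon)\ge-S$. As $s_i\le1$, we get the
bound on $\re B_\sigma$. Lemma \ref{lem:step}(a) gives
$s_i\ge\min(\rho,1)/20\ge\kappa\rho$. Lemma \ref{lem:step}(b) gives the
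bound on $\|\zeta_\sigma\|$, and also the first inequality for $i+1$ if
$i+1$ is active. This proves the claim by induction.

We now bound the probabilities of three events. We use the standard fact
that a bounded continuous subharmonic function of a stopped Brownian
motion is a submartingale, and a martingale if the function is harmonic.

Let $E_1$ be the event that $|\Theta(\zeta_\sigma)|\le2\eta$ for some
$\sigma\le\sigma^*$. The function $-\log|\Theta|$ is bounded and harmonic
on $\mathcal R$, and it is nonnegative by \eqref{eq:theta}. Its initial
value is at most $\log(1/\eta_0)$, and
$\log(1/(2\eta))\ge20\log(1/\eta_0)$. The maximal inequality gives
$\PP(E_1)\le1/20$.

Let $E_2$ be the event that $\re B$ reaches $L-1$ before $-2S$. Then
$\PP(E_2)=2S/(42S-1)\le1/20$.

Let $Q_i$ be the event that $i$ is active and $\rho\ge1/\Lambda$ at time
$\sigma_i$, and let $E_3=\bigcap_{i<T}Q_i$. Along the stopped path,
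$\Phi^2$ is a submartingale with values in $[0,4\log^2\Lambda]$. On
$Q_i$, the path reaches the circle of radius $\kappa\rho$ about
$B_{\sigma_i}$ before $\sigma^*$, and by Claim 2 no later than
$\sigma_{i+1}$. By Claim 1 and optional stopping, the expectation of
$\Phi^2$ grows by at least $\PP(Q_i)\kappa^2/48$ between the times
$\sigma_i$ and $\sigma_{i+1}$. Summing gives
\[
T\,\PP(E_3)\le\sum_{i<T}\PP(Q_i)\le192\kappa^{-2}\log^2\Lambda\le T/20.
\]

Finally, suppose that the algorithm fails and that neither $E_1$ nor
$E_2$ occurs. Then $Q_0$ occurs. If $Q_0,\dots,Q_i$ occur, then Claim 2
shows that the three conditions in \eqref{eq:safe} hold up to time
$\min(\sigma_{i+1},\sigma^*)$. So $\rho\ge1/\Lambda$ up to that time.
This forces $\sigma_{i+1}<\sigma^*$, and $Q_{i+1}$ occurs if $i+1<T$.
Hence $E_3$ occurs. The conditional probability of failure is thus at
most $3/20$.
\end{proof}

We can now prove the main result.

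\begin{thm}\label{thm:main}
(Global solution of the complex algebraic SIP) There is a randomized
algorithm with the following property. Let
$K_1,\dots,K_m\subsetneq\CC^n$, where $m\ge2$, be pure-dimensional
algebraic sets of chart degree at most $D$, with
\[
\sum_{l=1}^m\operatorname{codim}K_l\le n.
\]
The algorithm is given $x_0\in\CC^n$, $\epsilon\in(0,1)$, $D$, the
dimensions of the sets and their projection routines. It returns a point
$x$ with
\begin{equation}\label{eq:main}
\max_ld(x,K_l)\le\epsilon(r_0+\|x-x_0\|),\qquad
r_0:=\max_ld(x_0,K_l).
\end{equation}
The expected number of projections and arithmetic operations is at most a
universal polynomial in $n$, $D$ and $\log(1/\epsilon)$.
\end{thm}

\begin{proof}
If $r_0=0$, return $x_0$. Otherwise translate and dilate so that $x_0=0$
and $r_0=1/\sqrt m$. Let $Z=K_1\times\dots\times K_m$ and $M=mn\le n^2$.
Then $d(0,Z)\le1$ and $k=\dim Z\ge(m-1)n$. By Proposition
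\ref{prop:chart}(c), $Z$ has chart degree at most $D$. A projection onto
$Z$ consists of one projection onto each $K_l$.

Let $A_0$ be the orthogonal projection onto the orthogonal complement of
the diagonal, followed by an isometric embedding of this complement in
$\CC^k$. Run Algorithm \ref{alg:main} with tolerance
$\epsilon_1=\epsilon/(4\sqrt m)$, and restart it after each failure. By
Theorem \ref{thm:walk}, the expected number of runs is at most $4/3$.

Let $z$ be the output, and let $x$ be the average of its $m$ blocks. Then
$\max_ld(x,K_l)\le\|A_0z\|$ and $\|z\|\le\sqrt m\|x\|+\|A_0z\|$. So
\eqref{eq:goal} gives
$\|A_0z\|\le4\epsilon_1(1+\sqrt m\|x\|)=\epsilon(r_0+\|x\|)$.
\end{proof}

The term $\|x-x_0\|$ in \eqref{eq:main} cannot be dropped, as two
parallel lines in $\CC^2$ show. It disappears in the following two cases.

\begin{cor}\label{cor:main}
(Absolute accuracy) Consider the setting of Theorem \ref{thm:main}.
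\begin{enumerate}
\item[(a)] Suppose that the $K_l$ are cones and
$\sum_l\operatorname{codim}K_l\le n-1$. Then a unit vector within
$\epsilon$ of every $K_l$ can be found at an expected cost polynomial in
$n$, $D$ and $\log(1/\epsilon)$.
\item[(b)] Suppose that we are given $\beta\ge1$ such that
$\max_ld(x,K_l)\ge\|x-x_0\|/\beta$ whenever $\|x-x_0\|>\beta r_0$. Then a
point of $\BB(x_0,\beta r_0)$ within $\epsilon r_0$ of every $K_l$ can be
found at an expected cost polynomial in $n$, $D$ and
$\log(\beta/\epsilon)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Add the hyperplane on which the first coordinate is $1$. Apply
Theorem \ref{thm:main} with $x_0=0$ and tolerance $\epsilon/4$, so that
$r_0=1$. The bound on the distance to the hyperplane gives
$\|x\|\ge3/5$. Hence
$d(x/\|x\|,K_l)\le\frac\epsilon4(1+1/\|x\|)\le\epsilon$.

(b) Use the tolerance $\epsilon/(2\beta)$. If $\|x-x_0\|>\beta r_0$, then
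\eqref{eq:main} gives $\max_ld(x,K_l)<\|x-x_0\|/\beta$, which is
excluded. So $\|x-x_0\|\le\beta r_0$, and \eqref{eq:main} gives the
conclusion.
\end{proof}

When $r_0>0$, a number $\beta$ as in (b) exists if the projective
closures of the sets have no common point at infinity. If a metric
inequality $d(x,K)\le\beta_1\max_ld(x,K_l)$ holds on the unit sphere in
(a), or on the ball in (b), then we also get close to $K$ itself, and the
cost depends on $\beta_1$ only through $\log\beta_1$.

\begin{example}
(Several rank constraints) Let $U_l$ be unitary maps from $\CC^n$ onto
spaces of $n_l\times n_l'$ matrices, such as different flattenings of a
tensor. Let $K_l=\{x:\operatorname{rank}U_lx\le r_l\}$, where
$1\le r_l<\min(n_l,n_l')$. A projection onto $K_l$ is a truncated singular
value decomposition. Let $X\subsetneq\CC^n$ be any subspace with
$\dim X>\sum_l(n_l-r_l)(n_l'-r_l)$. By Proposition \ref{prop:chart} and
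Corollary \ref{cor:main}(a), we find a unit vector within $\epsilon$ of
$X$ and of every $K_l$. The expected number of singular value
decompositions is polynomial in $n$ and $\log(1/\epsilon)$.
\end{example}

\section{Lower bounds}\label{sec:lower}

In this section, we show that Corollary \ref{cor:main}(a) needs both the
dimension condition and the complex structure, even if a common line is
known to exist. The bounds count projections only, and use no assumption
from complexity theory.

\begin{thm}\label{thm:lower}
(Exponential lower bounds) There are absolute constants
$D_0,\epsilon_0,c_0>0$ with the following property. Let $n$ be a large
multiple of $4$. Consider pairs of cones with $K_1\cap K_2\neq\{0\}$ from
either of the following classes:
\begin{enumerate}
\item[(a)] algebraic cones in $\CC^n$ of dimension $n/2$ and chart degree
at most $D_0$,
\item[(b)] real algebraic hypersurfaces in $\mathbb R^n$ of degree at
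most $4$.
\end{enumerate}
Suppose that a randomized algorithm finds a unit vector within
$\epsilon_0$ of both cones with probability at least $1/2$, for every
pair in the class. Then it makes at least $e^{c_0n}$ projections in the
worst case.
\end{thm}

\begin{proof}
In both cases, $K_1$ is a fixed subspace and $K_2=E\cup H$, where $E$ is
a fixed cone and $H$ is a random cone. For absolute constants
$\delta\in(0,1]$ and $c_1>0$, we arrange that
\begin{equation}\label{eq:hide}
\begin{gathered}
d(z,E)=\delta\|z\|\quad\mbox{for all }z\in K_1,\\
\PP\big(d(z,H)\le d(z,E)\big)\le2e^{-c_1n}
\quad\mbox{for each fixed }z\neq0.
\end{gathered}
\end{equation}
This suffices, with $\epsilon_0=\delta/4$. Indeed, no unit vector is
within $\epsilon_0$ of both $K_1$ and $E$. Fix the random choices of an
algorithm that makes at most $N$ projections, and run it with $E$ in
place of $K_2$. Except with probability $2(N+1)e^{-c_1n}$, its nonzero
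queries and its output are all strictly closer to $E$ than to $H$. If
ties within $E$ are broken by a fixed rule, then the run on $K_2$ is
identical, and it fails. Averaging over the random choices gives
$2(N+1)e^{-c_1n}\ge1/2$.

(a) By compactness, there is a finite set
$\mathcal A\subset\CC\setminus\{1\}$ such that every unit vector in
$\CC^2$ is within $1/2$ of a line $\CC(1,a)$ with $a\in\mathcal A$. Write
$z=(x,y)\in\CC^{n/2}\times\CC^{n/2}$. Let $\Pi$ be the orthogonal
projector onto a uniformly random subspace of $\CC^{n/2}$ of dimension
$n/4$. Put
\begin{gather*}
K_1=\{y=x\},\qquad H=\{y=(2\Pi-\Id)x\},\\
E=\Big\{\prod_{a\in\mathcal A}(y_j-ax_j)=0\mbox{ for all }j\Big\}.
\end{gather*}
Then $K_1\cap H\ne\{0\}$. For large $n$, the coordinates $x$ form an
$(|\mathcal A|+1)$-chart of $K_2$ that is adapted to every smooth point.
Since $E$ is a product of copies of one union of lines, the first line of
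\eqref{eq:hide} holds, and $d(z,E)^2\le\|z\|^2/4$ everywhere. On the
other hand,
\[
2d(z,H)^2=\|\Pi(y-x)\|^2+\|(\Id-\Pi)(y+x)\|^2.
\]
By concentration on the sphere, a random projection onto half of the
dimensions keeps at least a third of the squared norm of a fixed vector,
except with probability $e^{-c_1n}$. When this holds for both terms,
$d(z,H)^2\ge\|z\|^2/3$. This proves \eqref{eq:hide}.

(b) Let $K_1=\{z_n=0\}$, and let $a$ be a uniformly random unit vector in
$K_1$. Put
\[
E=\{z_n^2=\|z\|^2/2\},\qquad
H=\{\langle z,a\rangle^2=\|z\|^2\cos^2(\pi/12)\}.
\]
Then $K_1\cap H\neq\{0\}$. We have $d(z,E)\le\|z\|/\sqrt2$, with equality
on $K_1$. If $|\langle z,a\rangle|<\|z\|/2$, then
$d(z,H)>\|z\|/\sqrt2$. Concentration on the sphere again gives
\eqref{eq:hide}.
\end{proof}

\section{Conclusion}

When a dimension count forces complex algebraic cones to meet, an
approximate common direction can be found from projections alone, at a
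cost polynomial in the dimension, the chart degree and the number of
digits required. The polynomial in our proof has a large degree, and we
make no claim that the algorithm is practical as stated. The lengths used
to probe the sets have polynomially many digits, but we have not analyzed
rounding errors. We do not know whether the randomization can be removed,
or whether the dependence on $D$ can be made logarithmic.

\begin{thebibliography}{XWTT25}

\bibitem[BB96]{BB96} H.H. Bauschke and J.M. Borwein, \emph{On projection
algorithms for solving convex feasibility problems}, SIAM Rev.
\textbf{38} (1996).

\bibitem[BP11]{BP11} C. Beltr\'an and L.M. Pardo, \emph{Fast linear
homotopy to find approximate zeros of polynomial systems}, Found. Comput.
Math. \textbf{11} (2011).

\bibitem[BS09]{BS09} C. Beltr\'an and M. Shub, \emph{Complexity of
Bezout's theorem VII: Distance estimates in the condition metric}, Found.
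Comput. Math. \textbf{9} (2009).

\bibitem[BB12]{BB12} I. Binder and M. Braverman, \emph{The rate of
convergence of the walk on spheres algorithm}, Geom. Funct. Anal.
\textbf{22} (2012).

\bibitem[BG73]{BG73} Yu.A. Brudnyi and M.I. Ganzburg, \emph{On an
extremal problem for polynomials in $n$ variables}, Math. USSR Izv.
\textbf{7} (1973).

\bibitem[BC11]{BC11} P. B\"urgisser and F. Cucker, \emph{On a problem
posed by Steve Smale}, Ann. of Math. \textbf{174} (2011).

\bibitem[BCL23]{BCL23} P. B\"urgisser, F. Cucker and P. Lairez,
\emph{Rigid continuation paths II. Structured polynomial systems}, Forum
Math. Pi \textbf{11} (2023).

\bibitem[CD22]{CD22} V. Charisopoulos and D. Davis, \emph{A superlinearly
convergent subgradient method for sharp semismooth problems},
arXiv:2201.04611.

\bibitem[Chi89]{Chi89} E.M. Chirka, \emph{Complex analytic sets}, Kluwer,
1989.

\bibitem[DIL15]{DIL15} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis,
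\emph{Transversality and alternating projections for nonconvex sets},
Found. Comput. Math. \textbf{15} (2015).

\bibitem[Hei83]{Hei83} J. Heintz, \emph{Definability and fast quantifier
elimination in algebraically closed fields}, Theoret. Comput. Sci.
\textbf{24} (1983).

\bibitem[HLN14]{HLN14} R. Hesse, D.R. Luke and P. Neumann,
\emph{Alternating projections and Douglas--Rachford for sparse affine
feasibility}, IEEE Trans. Signal Process. \textbf{62} (2014).

\bibitem[Lai17]{Lai17} P. Lairez, \emph{A deterministic algorithm to
compute approximate roots of polynomial systems in polynomial average
time}, Found. Comput. Math. \textbf{17} (2017).

\bibitem[Lai20]{Lai20} P. Lairez, \emph{Rigid continuation paths I.
Quasilinear average complexity for solving polynomial systems}, J. Amer.
Math. Soc. \textbf{33} (2020).

\bibitem[LLM09]{LLM09} A.S. Lewis, D.R. Luke and J. Malick, \emph{Local
linear convergence for alternating and averaged nonconvex projections},
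Found. Comput. Math. \textbf{9} (2009).

\bibitem[Mul56]{Mul56} M.E. Muller, \emph{Some continuous Monte Carlo
methods for the Dirichlet problem}, Ann. Math. Statist. \textbf{27}
(1956).

\bibitem[Pan15a]{Pang15a} C.H.J. Pang, \emph{Set intersection problems:
Supporting hyperplanes and quadratic programming}, Math. Program.
\textbf{149} (2015).

\bibitem[Pan15b]{Pang15b} C.H.J. Pang, \emph{Nonconvex set intersection
problems: From projection methods to the Newton method for super-regular
sets}, arXiv:1506.08246.

\bibitem[Pie84]{Pie84} G. Pierra, \emph{Decomposition through
formalization in a product space}, Math. Program. \textbf{28} (1984).

\bibitem[SS16]{SS16} \'E. Schost and P.-J. Spaenlehauer, \emph{A
quadratically convergent algorithm for structured low-rank
approximation}, Found. Comput. Math. \textbf{16} (2016).

\bibitem[Sma76]{Sma76} S. Smale, \emph{A convergent process of price
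adjustment and global Newton methods}, J. Math. Econom. \textbf{3}
(1976).

\bibitem[TVV20]{TVV20} S. Telen, M. Van Barel and J. Verschelde, \emph{A
robust numerical path tracking algorithm for polynomial homotopy
continuation}, SIAM J. Sci. Comput. \textbf{42} (2020).

\bibitem[XWTT25]{XWTT25} N. Xiao, S. Wang, T. Tang and K.-C. Toh, \emph{A
quadratically convergent alternating projection method for nonconvex
sets}, arXiv:2511.22916.

\end{thebibliography}
\end{document}
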